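# Minimum Cuts and the Communication Cost of Optimal Collaborative Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many bits designers must exchange to compute the maximum expected utility of a design network whose tables are divided among them. The network and the division are arbitrary. We define a number κ, the largest minimum cut between two separately held tables in an unfolded network. A deterministic protocol finds the optimal value and an optimal design by sending κ numbers, up to a polynomial factor.

Conversely, suppose there are m utility nodes, each chance variable has at least 8m+2 states, and the tables have sufficient precision. Then, for each fixed graph, every randomized protocol needs Ω(κ) bits. When agents hold utility tables over binary design parameters, the bounds match within a polynomial factor even as the graph grows.

For a fixed graph with a large common domain size, we also determine the exponent of the cost in two other settings: sufficiently small constant error, and networks without uncertainty. The lower bounds use no complexity assumption.

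## 1. INTRODUCTION

In a collaborative design network (CDN) [20], each designer in a supply chain knows how one component behaves, and the designers jointly maximize expected utility. Xiang, Chen and Havens [21] asked how the interface between designers affects the cost of this task. They analyzed one algorithm for shared performance measures and another for shared design parameters. The second was much cheaper, and they extended it to agents organized as a hypertree.

A comparison of two algorithms does not show what an interface inherently costs. Nor does it cover mixed interfaces, shared environmental factors or supply chains with loops. We take up these questions for communication, the resource that an interface directly governs.

Our main result gives a formula κ, computable in polynomial time, for every network and every allocation of its tables to agents. With n nodes and b-bit entries, O(n⁴bκ) bits suffice. For a fixed graph, Ω(κ) bits are necessary to compute the optimal value. This lower bound requires chance variables with at least 8m+2 states, where m is the number of utility nodes, and b at least a suitable multiple of the logarithm of the largest domain size. Under these conditions, randomization and arbitrary interaction save at most a factor O(b) over message passing on a suitable tree.

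We give two further formulas for a fixed graph whose variables all have D states, with D large. One is for a sufficiently small constant error, and the other is for deterministic performance measures. For a chain of four designers, the three costs are D³, D² and D, up to logarithmic and precision factors.

The message sizes of junction tree methods, including DPOP [15] for distributed constraint optimization, are usually bounded through treewidth. Those bounds concern particular algorithms. The necessity of hypertrees in [22] is derived from requirements on how agents represent and exchange beliefs, whereas we allow any protocol. The complexity results for influence diagrams in [12] concern centralized running time.

The closest work is by Langberg, Li, Mani Jayaraman and Rudra [9], who bound the rounds needed for aggregate queries on a given communication topology. Their parameter is the number of nonzero entries per table, and their lower bounds choose a worst-case allocation. Their bounds are tight for bounded degeneracy and arity. We fix both the network and the allocation, and determine how the cost depends on the domain sizes. We know of no earlier characterization of this kind.

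Section 2 sets out the model and the results we cite. Section 3 revisits the two-agent case, and Section 4 defines κ and works through an example. Section 5 proves the bounds for exact design. Sections 6 and 7 treat near-optimal design and design without uncertainty. Section 8 concludes.

## 2. BACKGROUND

### 2.1 Design Networks and Protocols

**DEFINITION 1.** A *structure* is a DAG with n nodes of three kinds: *design parameters*, which are roots; *chance variables*; and m ≥ 1 *utility nodes*, which are leaves. Each design parameter or chance variable x has |x| ≥ 2 states. Each chance variable and each utility node has one agent as its *owner*.

An *instance of precision b* gives each chance variable y a table P(y | pa(y)) and each utility node z a table u_z(pa(z)). Entries are multiples of 2^(−b) in [0,1], where b ≥ 1.

Chance variables cover both performance measures and environmental factors. Utility weights are absorbed into the tables. To express design constraints, a utility node with only design parents may also take the value −∞. We assume that some design violates no constraint. Our lower bounds never use −∞.

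Let X_z be the set of design ancestors of a utility node z, and Y_z the set of its chance ancestors. For a design d, put

E_z(d) = Σ_{Y_z} u_z ∏_{y∈Y_z} P(y | pa(y)),  EU(d) = Σ_z E_z(d),  MEV = max_d EU(d).

Logarithms are binary. We write ℓ = n + Σ_x log|x|, summing over all variables.

All agents know the structure, but each knows only its own tables. The cost of a protocol is the worst-case total number of bits sent. Our algorithms use messages between pairs of agents. They *find* a design when every agent learns the values that this design gives to the design parents of its tables.

Our lower bounds require only that a designated agent output MEV, or an estimate of it. They allow broadcast, shared randomness, unlimited computation and error probability 1/3.

### 2.2 Results Used

We use Menger's theorem, integral max-flow min-cut, Hoeffding's inequality and the following four results.

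**Disjointness [7, 16].** Two parties holding subsets A and B of an N-element set need Ω(N) bits to decide, with error at most 1/3, whether A and B intersect.

We will encode A and B in two tables with different owners, keeping all other tables fixed. One party then simulates the first owner, and the other simulates all remaining agents.

**Cut trees [4, 5].** Let f be a symmetric submodular function on the subsets of a finite set. There is a tree on that set with the following property. Deleting any edge ss′ leaves two components, and each minimizes f among the sets that separate s from s′. Such a tree can be found with polynomially many submodular minimizations.

**Path matrices [10].** Give the arcs of a DAG independent indeterminate weights. For a set of roots and a set X of nodes, form the matrix of sums of path weights from the roots to X. Over any field, its rank is the largest number of vertex-disjoint paths from those roots to X. Its minors have degree at most the number of nodes.

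**Tutte's linking theorem [18], linear case.** Let E be a finite list of vectors with disjoint sublists E₁ and E₂. Suppose that span(Z) ∩ span(E∖Z) has dimension at least t whenever E₁ ⊆ Z ⊆ E∖E₂. Then there is a sublist C of E∖(E₁∪E₂) such that, modulo span(C), the spans of E₁ and E₂ meet in dimension at least t.

## 3. COMMUNICATION WITH TWO AGENTS

Let agents 0 and 1 have private design parameters d₀ and d₁, with N₀ and N₁ values. Let their interface have K states.

### 3.1 Sharing a Partial Design

Suppose the agents hold u₀(d₀,e) and u₁(e,d₁), where e is a design parameter. As in [21], it suffices to send one number for each value of e. Taking the tables to be indicators of two sets of values of e shows that Ω(K) bits are needed.

### 3.2 Sharing a Performance Measure

Now suppose agent 0 holds P(y | d₀) and u₀(d₀), while agent 1 holds u₁(y,d₁). The first algorithm of [21] sends on the order of KN₀N₁ numbers.

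**PROPOSITION 2.** *Here O(bK·min(N₀,N₁)) bits suffice to compute MEV. If K ≥ 18 and b is at least a sufficiently large constant times log(KN₀N₁), then Ω(K·min(N₀,N₁)) bits are necessary.*

Proof: For the upper bound, the agent with fewer designs sends its tables. The lower bound is Theorem 10, with the value of κ computed in Section 4. □

The idea of the lower bound is that a few states of y can add a large multiple of −(d₀−d₁)² to the expected utility. The agents are then forced to choose equal indices, although they share no design parameter. The other states of y remain available to carry data. The next definition records both routes of interaction.

## 4. EXAMPLE: UNFOLDING A SUPPLY CHAIN

**DEFINITION 3.** The *unfolding* of a structure is a hypergraph. Its vertices are called *sites* and its hyperedges are called *links*.

1. Each utility node z has a *copy*. It consists of a *hub* h_z and one *table site* (a,z) for every a ∈ Y_z ∪ {z}. The owner of (a,z) is the owner of a. Hubs have no owner.
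2. For each y ∈ Y_z, a *chance link* y^z of size |y| joins (y,z) and all sites (a,z) with y ∈ pa(a).
3. Each design parameter x gives one *design link* of size |x|, common to all copies. It joins all sites (a,z) with x ∈ pa(a) and all hubs h_z with x ∈ X_z.

A hub stands for the table E_z that arises when summation precedes maximization, as in constrained variable elimination [14].

The *weight* of a collection of links is the product of their sizes. For a set S of sites, let δ(S) be the set of links with sites both inside and outside S, and let w(S) be its weight.

**DEFINITION 4.** For distinct sites s and s′, let κ(s,s′) be the minimum of w(S) over sets S that separate them. The *coupling* κ of the structure is the maximum of κ(s,s′) over table sites with different owners. If there is no such pair, κ = 1.

In Section 3.2, the sites (y,u₁) and (u₁,u₁) share the chance link of y. They are also joined by the route through d₀, the hub of u₁ and d₁. Their minimum cut is therefore K·min(N₀,N₁). The only other pair with different owners has a cut of weight at most min(N₀,KN₁). Hence κ = K·min(N₀,N₁).

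Next consider a chain of four designers, who hold

P(y₁ | d₁),  P(y₂ | y₁,d₂),  P(y₃ | y₂,d₃),  u(y₃,d₄).

Let every variable have D states. The second and third tables are joined by three routes with no link in common:

- the link y₂;
- the links d₂ and d₃, through the hub;
- the links y₁, d₁, d₄ and y₃, through the first table, the hub and the last table.

No table has more than three links, so κ = D³. By Theorem 10, the agents must exchange, up to a constant factor, as many bits as their tables have entries.

## 5. EXACT DESIGN IN GENERAL NETWORKS

### 5.1 Algorithms

The function log w is a hypergraph cut function, so it is symmetric and submodular. Let T be a cut tree for it. Cut weights are integers with polynomially many digits, so polynomially accurate logarithms suffice to compute T and κ in polynomial time.

Call an edge of T *heavy* if its cut has weight greater than κ. Suppose two sites are joined by a path of heavy edges. Any set separating them separates the ends of one of these edges, and so has weight greater than κ. Therefore all table sites in one component of heavy edges have the same owner.

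That owner acts for every site of the component. A component consisting only of hubs goes to an arbitrary agent. Messages along heavy edges then cost nothing.

When T is rooted, we write S for the subtree below a site s, including s. A link is *internal* to S if all its sites lie in S.

**ALGORITHM 1 (CollectExpectation).** Given a utility node z, root T at h_z. From the leaves inward, each site s does the following.

1. Multiply the messages from its children. If s = (a,z), also multiply by the table of a.
2. Sum out the links y^z that are internal to S but not to the subtree of a child.
3. Send the result M_S to its parent, if it has one.

**ALGORITHM 2 (CommunicateDesign).**

1. Run CollectExpectation for each utility node.
2. Root T arbitrarily. From the leaves inward, each site s adds the messages from its children, together with E_z if s = h_z. It maximizes over the design links that are internal to S but not to the subtree of a child. It sends the result N_S to its parent, if it has one.
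3. From the root outward, each site receives values for the design links in δ(S). It chooses maximizing values for the links it eliminated, and sends each child the values that the child needs.

Steps 2 and 3 are the collection and distribution passes of [21], run on T.

**THEOREM 5.** *For every structure and every instance of precision b, CommunicateDesign computes MEV and finds an optimal design using O(n⁴bκ) bits.*

Proof: By induction and distributivity, M_S is the product of the tables of copy z in S, summed over the chance links of that copy internal to S.

Suppose s is not the root. Every design parameter in these tables also touches h_z, which lies outside S. Hence M_S depends only on links in δ(S). At the root, the same expression equals E_z.

Similarly, N_S is the sum of E_z over the hubs in S, maximized over the design links internal to S. It too depends only on δ(S). At the root it equals MEV, and step 3 traces back a maximizer.

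A message between different agents therefore has at most κ entries. Finite entries of M_S are multiples of 2^(−nb). They are at most 1, because each summed variable has its own probability table in the product and every other factor is at most 1. Finite entries of N_S are at most m. Thus each entry takes O(nb) bits. There are O(n²) sites and O(n) passes. □

### 5.2 Local Computation

The tree T was chosen only to make messages small. We show that this choice does not make computation expensive relative to centralized elimination.

A *schedule* is a tree whose leaves are the sites and whose inner nodes have degree three. Each inner node partitions the sites into three groups. A partition *cuts* a link if the link meets more than one group. A schedule has cost at most ω if the links cut at each inner node have weight at most ω, and so do the links at each single site.

As in [11], any junction tree for the unfolding whose clusters have at most ω configurations gives such a schedule. Attach each site to a cluster containing its links, and split nodes of high degree. By running intersection, every link cut at a cluster belongs to it.

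The following lemma adapts the isolation argument of [3].

**LEMMA 6.** *Let S be a minimum cut that contains s′ and excludes s. In any partition of the sites, moving all of S into the group of s′ does not increase the weight of the cut links.*

Proof: Let Z be the intersection of S with the group of s′. Since Z separates s′ from s, we have w(Z) ≥ w(S). So δ(Z)∖δ(S) weighs at least as much as δ(S)∖δ(Z).

A link that becomes cut lay wholly in another group and crosses S. It thus belongs to δ(S)∖δ(Z). A link in δ(Z)∖δ(S) is internal to S and meets both Z and S∖Z. It was cut before the move and is not cut afterwards. □

**PROPOSITION 7.** *Given a schedule of cost at most ω, CommunicateDesign can be executed with poly(n)·ω arithmetic operations.*

Proof: Fix a site s. Deleting it from T leaves components S₁,…,S_p, containing its neighbours s₁,…,s_p. Each S_i is a minimum cut between s_i and s.

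Restrict the schedule to the leaves s,s₁,…,s_p, and let s_i stand for all of S_i. Applying Lemma 6 to each S_i in turn shows that every inner node still cuts weight at most ω.

Root this schedule at the leaf representing the parent of s in T, or at s if it has no parent. Combine tables two at a time toward the root. Eliminate each link of the kind being summed or maximized as soon as all its sites have been included.

As in Theorem 5, each resulting table depends only on the links leaving its group. Each combination therefore ranges over at most ω configurations. The stored tables also support the traceback. □

The cost ω can be exponential, since the hub h_z touches all of X_z.

### 5.3 Lower Bound

Probability tables must be normalized, and one table may serve several utility nodes. We first remove these two obstacles.

**DEFINITION 8.** A *term at z* assigns a nonempty finite set Q_y to each y ∈ Y_z, and a nonnegative integer factor ψ_a to each a ∈ Y_z ∪ {z}. The factor depends on the design parents of a, on the states of its chance parents in their sets Q_y, and, if a is a chance variable, on its own state in Q_a. The *value* of the term is

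F(d) = Σ ∏_a ψ_a,

where the sum runs over all choices of states. The *load* of ψ_a is its largest value after summing over the state of a, if a has one.

**LEMMA 9.** *Let F₁,…,F_k be terms, possibly at different utility nodes. Suppose that at each chance variable y their state sets have total size less than |y|. Let R ≥ 2 be a power of two that bounds the total load at every node. Then some instance of precision n log R satisfies*

EU(d) = R^(−n) Σ_j F_j(d).

*Given R and the state sets, the table of each node depends only on the factors at that node.*

Proof: Embed the state sets at y as disjoint blocks of its domain, one for each term that involves y. At least one state remains; call it ⊥.

If all chance parents of y are in their jth blocks, give each state in the jth block of y its factor in term j, divided by R, as its probability. Otherwise give that block probability zero. Give the remaining probability to ⊥.

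For each term j at z, take its factor at z when all chance parents of z are in their jth blocks, and zero otherwise. Let u_z be the sum of these functions, multiplied by R^(|Y_z|−n). Since |Y_z| < n, its entries lie in [0,1].

Consider a configuration of positive probability in which the chance parents of z are in their jth blocks. By construction, all of Y_z is then in jth blocks. So the jth summand of u_z has expectation R^(|Y_z|−n)·R^(−|Y_z|)·F_j(d). □

The next proof copies indices along disjoint paths, a device used for ranks of tensor networks in [2]. Here paths may also pass through hubs, which hold no table. We make them do so with a quadratic penalty, in the spirit of the Brier score [1].

**THEOREM 10.** *There is an absolute constant C₀ with the following property. Suppose κ > 1, every chance variable has at least 8m+2 states, and b ≥ C₀nℓ. Then every protocol that computes MEV uses*

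Ω(max{2^(−6n)·κ, κ^(1/4)})

*bits. If there are no chance variables and all domain sizes are powers of two, it uses Ω(κ) bits. The implied constants are absolute.*

Proof: Let s = (a,z) and s′ = (a′,z′) have different owners and satisfy κ(s,s′) = κ.

*Step 1: paths.* Give a design link x the capacity c = ⌊log|x|⌋, and a chance link y^z the capacity c = ⌊log|y|⌋ − 2. Every capacity is at least 1, and every link has size less than 2^(c+3) ≤ 2^(4c).

Let t be the least capacity of a cut between s and s′. Moving a copy other than those of z and z′ entirely to the side of its hub creates no new cut link. So some cut of capacity t contains at most 2n links. Its weight is at least κ, and hence

2^t ≥ max{2^(−6n)·κ, κ^(1/4)}.

In the last case of the theorem, 2^t = κ. Also t ≤ ℓ, as the cut around s shows. It remains to embed disjointness for sets A,B ⊆ {0,1}^t, which we identify with their indicator functions.

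By max-flow min-cut, there are t simple paths from s to s′, alternating between sites and links, that use each link at most c times. For each design parameter x, fix a map from its domain onto the bit strings indexed by the paths through x. Thus x shows one bit to each such path.

Call a design *coherent* if, on every path, all design links show that path the same bit. Every choice of bits for the paths that contain design links arises from some coherent design.

*Step 2: terms that enforce coherence.* Between two consecutive design links, a path stays within one copy, say that of v. Both parameters then belong to X_v. Assign the equality of their two bits to v. There are at most ℓ equalities altogether.

Number the equalities assigned to v as e_i = e′_i for i = 1,2,…, and put

σ_v(d) = Σ_i 2^i (e_i − e′_i).

This integer is zero exactly when all of them hold. It can be written as Σ_{x∈X_v} f_x(x), where the f_x are integer-valued and |f_x| ≤ H = 2^(ℓ+1). We realize

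(|X_v|H)² − σ_v² = [Σ_{x∈X_v}(H + f_x)]·[Σ_{x∈X_v}(H − f_x)]  (1)

as a term at v with four states per chance variable.

Let every node of X_v ∪ Y_v choose one child in Y_v ∪ {v}. This gives a tree directed toward v. Two tokens, + and −, will each start at a design parameter and follow this tree. The state of a chance variable is the set J ⊆ {+,−} of tokens passing through it. At v, fix J = {+,−}.

The factor at a node is a sum over maps from J to its predecessors in the tree. A map is allowed if each chance predecessor receives exactly the tokens in its own state. An allowed map contributes the product of H ± f_x(x) over the tokens ± that it sends to design predecessors x.

On expanding the term, we get one summand for each pair of starting points of the tokens. This proves (1). Multiply the factor at v by W = 2^t + 2.

*Step 3: terms that carry the data.* From each path containing a design link, retain the stretch from s to its first design link and the stretch from its last design link to s′. Retain every other path whole, and call it *pure*. Retained stretches contain no hub and lie in the copies of z and z′. Pure paths can exist only when z = z′.

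Define one term at z, and a second at z′ if z′ ≠ z. The state of a chance variable holds one bit for each retained stretch that uses its link in that copy. Each factor is the indicator that every retained stretch passing through its site has equal bits on the two adjacent links.

At s, multiply the factor by A, evaluated on the bits of the first links of the t paths. At s′, multiply it by B, evaluated on the bits of the last links.

Let G(d) be the total value of these one or two terms. Once d is fixed, only the bits on pure paths are free, so G(d) < W. For a coherent design with bits ξ on the non-pure paths,

G(d) = Σ_η A(ξ,η)B(ξ,η) if z = z′,  G(d) = A(ξ) + B(ξ) if z ≠ z′.

Here η ranges over the bits on pure paths. Put θ = 1 in the first case and θ = 2 in the second. Some coherent design has G(d) ≥ θ exactly when A and B intersect.

*Step 4: the instance.* At a chance variable y, the terms use at most

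2·2^c + 4m ≤ |y|/2 + (|y|−2)/2 < |y|

states. All total loads are bounded by a power of two R = 2^O(ℓ) that does not depend on A or B. Lemma 9 gives an instance of precision O(nℓ) in which

Rⁿ·EU(d) − W Σ_v (|X_v|H)² = G(d) − W Σ_v σ_v(d)².

The right side is negative for incoherent designs and equals G(d) for coherent ones. Hence MEV determines whether A and B intersect. Only the table of a depends on A, and only the table of a′ depends on B. The protocol therefore uses Ω(2^t) bits. □

For a fixed graph and precision b = ⌈C₀nℓ⌉, Theorems 5 and 10 differ only by a factor logarithmic in the domain sizes.

Some condition on the number of states is necessary. In Section 3.2, delete u₀ and make y binary. For each d₁, the expected utility is affine in P(y=1 | d₀). Agent 0 need only send the largest and smallest values of this probability, although κ = 2·min(N₀,N₁).

### 5.4 Choice of Agent Interface

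When agents share only design parameters, each agent's local expected utility is a single table over its parameters. Any table with entries in [0,1] can arise in this way, using one private binary performance measure. This is also the setting of distributed constraint optimization with one table per agent.

**COROLLARY 11.** *Let each agent hold one utility table over binary design parameters, with b ≥ 2C₀n². Let λ ≥ 1 be the largest number of parameter-disjoint paths between any two agents in the agent–parameter incidence graph. The cost of computing MEV is Ω(2^λ) and O(n⁴b·2^λ).*

Proof: Each hub has the same links as its table, so it can be placed on the same side of any cut. Menger's theorem gives κ = 2^λ. Since ℓ ≤ 2n, both theorems apply. □

On a hypertree, λ is the size of the largest interface. So the CommunicateUtility algorithm of [21] has optimal communication up to a polynomial factor. Treewidth does not determine this cost. A large grid of agents with one parameter per edge has large treewidth and λ = 4.

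The formula also says where interfaces can be placed. Fix a budget κ₀ ≥ 1. Join two tables whenever they have sites s and s′ with κ(s,s′) > κ₀, and call the connected components *modules*. These do not depend on ownership and can be read from T. By Definition 4, an allocation has coupling at most κ₀ exactly when it splits no module between agents.

## 6. NEAR-OPTIMAL DESIGN

In this section and the next, every variable has D states. For a set X of variables, let ρ(X) be the largest number of vertex-disjoint directed paths from design parameters to X. Paths of length zero are allowed.

**LEMMA 12.** *If every chance variable is a function of its parents, then X takes at most D^ρ(X) configurations as the design varies.*

Proof: By Menger's theorem, some set C of ρ(X) variables meets every path from a design parameter to X. Call a variable screened if C meets every path from a design parameter to it. A screened variable outside C is a chance variable whose parents are all screened. By induction, the values on C determine every screened variable, and these include X. □

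For distinct utility nodes z and z′, consider all divisions of the utility nodes into two groups that separate them. Let λ(z,z′) be the least number of design parameters with descendants in both groups. Put λ(z,z) = ∞. Define

α = max min{ρ(pa(a)), ρ(pa(a′)), λ(z,z′)},

where the maximum is over table sites (a,z) and (a′,z′) with different owners. If there is no such pair, α = 0. The chain of Section 4 has α = 2.

The protocol below evaluates all designs on common random scenarios, as in [8, 13].

**THEOREM 13.** *Let every variable have D states.*

1. *For 0 < ε < 1, a randomized protocol using poly(n, log D, 1/ε)·D^α bits estimates MEV within ε and finds a design within ε of optimal, with probability at least 2/3.*
2. *Suppose α ≥ 1, D ≥ 4n+4, b ≥ n log(4n+4) and ε ≤ (4n+4)^(−n)/3. Then estimating MEV within ε requires Ω((D/(2n+2))^α) bits.*

Proof of part 1: Owners round their finite utilities to O(log(4m/ε)) bits, changing EU by at most ε/4.

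In a *scenario*, the owner of each chance variable privately draws one value for each parent configuration, independently from the corresponding rows. This makes every chance variable a function of its parents. For each fixed design, it yields a sample from the network.

Take ⌈8m²ε^(−2) ln(6Dⁿ)⌉ independent scenarios. By Hoeffding's inequality and a union bound, with probability at least 2/3 the average rounded utility is within ε/2 of EU for every valid design. It suffices to maximize this average.

Build a cut tree on the hubs alone, counting cut design links. Group the hubs joined by edges whose cuts have more than α links. Any two hubs in a group have λ > α. So, among the copies in one group, all nodes a with ρ(pa(a)) > α have the same owner. Give the group to that owner, or to any agent if there is no such node.

For each scenario, the agent acting for h_z goes through Y_z ∪ {z} in topological order and computes each node as a function of the design. At a node that it does not own, it asks the owner for the values at all parent configurations that occur. By Lemma 12, there are at most D^α of them.

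Each hub now has its average utility table. Run steps 2 and 3 of Algorithm 2 on the tree of hubs. Messages between agents have at most D^α entries. Finally, the hubs tell the owners the chosen values of their design parents.

Proof of part 2: Let (a,z) and (a′,z′) attain α. Choose α disjoint directed paths into pa(a), starting at a set I ⊆ X_z. Choose α such paths into pa(a′), starting at I′ ⊆ X_{z′}.

Call two design parameters adjacent if they lie in a common set X_v. Deleting fewer than α parameters leaves a member of I and a member of I′. These remain connected, because λ(z,z′) ≥ α. By Menger's theorem, α vertex-disjoint paths in this adjacency graph match I with I′. Order I and I′ accordingly, and let k ≤ n−1 be the total number of edges on these paths.

Put r = ⌊(D−1)/(n+1)⌋ ≥ D/(2n+2), and map each design domain onto the labels {1,…,r}. Let A,B ⊆ {1,…,r}^α. We define k+2 terms. In each, a node not mentioned has factor 1, and a chance variable that copies no label has a single state.

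- At z, copy the labels of I along the directed paths into pa(a). The factor at a is A, evaluated on these labels.
- At z′, do the same with I′, a′ and B.
- For each edge xx′ of the matching paths, choose v with x,x′ ∈ X_v and a tree directed toward v, as in Theorem 10. Copy the two labels along the tree until their routes meet. The factor at the meeting node is twice the indicator that they are equal.

These terms use at most (n+1)r < D states at each chance variable. Their total load at each node is at most 2n+2. Apply Lemma 9 with R ≤ 4n+4.

If A and B intersect, then Rⁿ·MEV = 2k+2. Otherwise Rⁿ·MEV ≤ 2k+1, since a violated equality loses 2. An estimate within ε separates these cases, so it requires Ω(r^α) bits. □

## 7. DESIGN WITHOUT UNCERTAINTY

Call an instance *deterministic* if every chance variable is a function of its parents. We discard nodes from which no utility node can be reached.

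For a set S of tables, let V(S) be the variables that occur in them, and let Sᶜ be the other tables. With V the set of all variables, put

f(S) = ρ(V(S)) + ρ(V(Sᶜ)) − ρ(V).

By the result on path matrices, ρ is a matroid rank function. Hence f is symmetric and submodular.

Let β be the maximum, over pairs of tables with different owners, of the minimum of f over sets separating the pair. If there is no such pair, β = 0. The chain of Section 4 has β = 1.

The upper bound below uses semijoins [19]. The lower bound uses generic linear maps, as in network coding [6] and the study of Gaussian networks [17].

**THEOREM 14.** *Let every variable have D states, and consider only deterministic instances. Then O(n²(b + log D)·D^β) bits suffice to compute MEV and find an optimal design. If β ≥ 1 and D ≥ n·2^(n+2), computing MEV requires Ω((D/2)^β) bits, even with utilities in {0,1}.*

Proof of the upper bound: Take a cut tree for f. Give an edge with side S the separator V(S) ∩ V(Sᶜ). Give each table the cluster formed by its own variables and the adjacent separators. This is a junction tree.

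Submodularity gives ρ(V(S) ∩ V(Sᶜ)) ≤ f(S). On an edge between different owners, f(S) ≤ β. By Lemma 12, at most D^β configurations of its separator can occur. The agents first discover which ones.

List the variables in topological order and write each in binary. Let J_k be the set of values of the first k bits that occur under some design, ignoring design constraints. The set J_k is defined by constraints local to the clusters. Each design prefix must extend to a legal value, and each chance prefix must agree with its table.

Suppose both ends of each edge know the projection of J_k on its separator. On an edge between owners, this leaves at most 2D^β candidates for the projection of J_{k+1}. Restrict all separators to their candidates, which removes no solution.

In an inward pass, each cluster reports which candidates extend to its subtree. In an outward pass, it reports which extend to the whole tree. Each pass uses one bit per candidate, and afterwards both ends of each edge know the new projection.

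After O(n log D) stages, all projections are known. Now run the maximization and traceback passes on this tree, restricted to those configurations, with each chance table imposed as a constraint. This gives the stated cost.

Proof of the lower bound: By Bertrand's postulate, choose a prime p with D/2 ≤ p < D. Map each design domain onto the field F_p. Let each chance variable be a linear combination of its parents, so that every variable is a linear form in the design.

We can choose the coefficients so that the forms of each set X have rank ρ(X). Indeed, it suffices to avoid the zeros of a product of at most 2ⁿ nonzero minors. This product has degree at most n·2ⁿ < p.

Let L_e be the span of the forms of the parents of a table e, and let L_S = Σ_{e∈S} L_e. Then f(S) = dim(L_S ∩ L_{Sᶜ}).

Let a and a′ attain β. Make a list consisting of a basis E₁ of L_a, a basis E₂ of L_{a′}, and, for every other table e, 2·dim L_e vectors of L_e of which any dim L_e form a basis. Such vectors exist by the Vandermonde construction, since p ≥ 2n.

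Split the list into two parts, with E₁ in one and E₂ in the other. For each remaining e, one part contains a basis of L_e. The spans of the parts therefore contain L_S and L_{Sᶜ} for some S separating a from a′. So they meet in dimension at least β.

Let C be the sublist given by Tutte's theorem, and let U be the space of designs over F_p on which all forms in C vanish. There are β-tuples of forms φ from L_a and φ′ from L_{a′} that agree on U and are linearly independent there. In particular, φ maps U onto F_p^β.

Given A,B ⊆ F_p^β, say that a node *fails* if one of the following holds:

- some chance parent has a state outside F_p;
- one of its own forms in C is nonzero;
- it is a and φ ∉ A, or it is a′ and φ′ ∉ B.

Each form is evaluated through a fixed expression in the parents of the node. A chance variable takes a spare state ⊥ if it fails, and its linear value otherwise. A utility node gives 0 if it fails, and 1 otherwise.

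Any failure propagates to a utility node. Hence MEV = m exactly when some d ∈ U has φ(d) ∈ A ∩ B, that is, when A and B intersect. This requires Ω(p^β) bits. □

## 8. CONCLUSION

Under the stated conditions on domain sizes, precision and error, minimum cuts determine the communication cost of collaborative design for each fixed graph and allocation, up to logarithmic and precision factors.

The results support the preference of [21] for interfaces made of design parameters, and they identify its cause. Between two agents, a deterministic performance measure costs about as much as a design parameter of the same size. An uncertain one can force a designer to send information proportional to its whole model.

Two questions remain open. The exact cost for chance variables with very few states need not be κ, and we have no formula for it. The lower bound for near-optimal design needs an error that is small in terms of n, so the cost at a fixed error on growing networks is not determined here.
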